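\documentclass[aps,prx,amsmath,amssymb,onecolumn,10pt,a4paper]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\fs}{f_{1s}}
\newcommand{\nn}[1]{\lVert #1\rVert}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}

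\begin{document}

\title{The Sample Complexity of Resolving Coulomb Centers\\ with Fermionic Probes of Fixed Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The charges and positions of Coulomb centers can be learned from the dynamics of free fermions, but the existing guarantee requires a grid much finer than the minimal distance $y_*$ between the centers. We determine how many experiments are needed when the resolution of the probes is held fixed. Consider at most $K\ge2$ centers in a fixed cube, with charges in a fixed positive interval. For small $y_*$, $\varepsilon$ and $\delta$, learning the charges to precision $\varepsilon$ with failure probability $\delta$ takes $\Theta(y_*^{-5}\varepsilon^{-2}\ln(1/\delta))$ experiments, where only the constants depend on $K$. The lower bound allows adaptivity and arbitrary measurements. It assumes that each experiment evolves a bounded number of uniformly regular wave packets for a bounded time, without intermediate control. The upper bound is attained, with an estimator based on exhaustive search, by repeating a single experiment: release a $1s$ orbital, wait for a fixed time, and record in which box of a fixed partition of $\R^3$ the fermion is found. The information is carried by an $|x|^{-8}$ tail of the density, whose asymptotics we derive. In contrast, if preparation and detection are confined to a fixed finite set of smooth modes, the exponent of $y_*^{-1}$ in the cost grows at least linearly with $K$.
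\end{abstract}

\maketitle

\section{Introduction}

Hamiltonian learning asks how many experiments, and how much evolution time, are needed to identify the generator of a quantum dynamics. For lattice systems the answer is known to depend on the available operations. For instance, quantum control can decide whether Heisenberg scaling is possible \cite{Huang,Dutkiewicz}. In continuous space there is a further resource, namely the spatial resolution with which states are prepared and measured.

Bluhm, Lemm, M\"obus and Siebert \cite{BLMS} initiated Hamiltonian learning in the continuum. Their central example consists of free fermions in the field of point charges,
\begin{equation}\label{eq:model}
 h_\mu=-\Delta+V_\mu,\qquad V_\mu(x)=\sum_{i}\frac{\lambda_i}{|x-y_i|},\qquad \mu=\sum_i\lambda_i\delta_{y_i}.
\end{equation}
They estimate local averages of $V_\mu$ on a grid of mesh $\ell$. From these they recover $K$ centers to precision $\varepsilon$, with $\cO(\varepsilon^{-4})$ experiments and total evolution time $\cO(\varepsilon^{-3})$ \cite[Thm.~6]{BLMS}. Their mesh does not depend on $\varepsilon$, but it does depend on the minimal separation $y_*$ of the centers. The explicit condition in their appendix requires $\ell=\cO(y_*^{24})$, with an exponent that was not meant to be optimal.

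We ask whether the apparatus has to resolve $y_*$ at all, and what the best possible cost is when it does not. Related problems suggest a pessimistic answer. For band-limited data, noise in the amplitudes of a cluster of $K$ point sources is amplified by $y_*^{-(2K-1)}$ \cite{Donoho,BGY}. For mixtures of $K$ smooth densities, the minimax rate from $n$ samples is $n^{-1/(4K-2)}$ \cite{HK}.

In this work, we show that for Coulomb centers the exponent does not grow with $K$. For every $K\ge2$, in the parameter class of \cite{BLMS}, the optimal number of experiments is
\begin{equation}\label{eq:rate}
 n=\Theta\bigl(y_*^{-5}\,\varepsilon^{-2}\ln(1/\delta)\bigr)
\end{equation}
for small $y_*,\varepsilon,\delta$, with constants depending on $K$. The optimum is taken over adaptive protocols with arbitrary measurements in which each experiment uses a bounded number of uniformly regular wave packets and one uninterrupted evolution of bounded duration (Definition~\ref{def:fixed}). It is attained by one fixed experiment whose only measurement is particle counting in boxes. A single box may be as large as the whole region containing the charges.

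The mechanism is the unbounded propagation speed in the continuum. A wave packet that is smooth at a Coulomb center violates the cusp condition \cite{Kato} there, and it responds by emitting a wave with momentum amplitude of order $|k|^{-4}$. With probability of order $y_*^5$ the fermion acquires a momentum of order $1/y_*$, and its flight converts this momentum into a position that a coarse detector can read. The lack of rapidly decaying Lieb--Robinson bounds for Coulomb potentials, an obstacle in \cite{BLMS}, thus becomes the source of the signal. We also give an example showing that detectors for finitely many smooth modes cannot achieve an exponent independent of $K$.

Several ingredients have precedents. The non-analytic short-time behavior caused by cusps was studied in \cite{YMB,FLLS}. It is classical that singular densities change statistical rates \cite{IK}. To recover the phase of the emitted wave we let it interfere with a reference wave, as in off-axis and photoelectron holography \cite{LU,Barton}; see \cite{Novikov} for mathematical results on holography. Here the reference is emitted by the cusp of the initial orbital. Uniqueness of singular potentials given the entire propagator at one time is studied in \cite{CCPZ}, whereas we observe only the binned density of one solution. The main new step is a two-sided Lipschitz estimate for this nonlinear measurement that stays uniform as the centers collide.

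Section~\ref{sec:prelim} describes the protocol and states this estimate. Section~\ref{sec:learning} contains the upper and lower bounds for learning. Section~\ref{sec:methods} presents the far-field asymptotics and proves the Lipschitz estimate. The remaining proofs are in Appendices~\ref{app:learning} and~\ref{app:far}.

\section{Preliminaries and protocol}\label{sec:prelim}

We fix $L>0$ and $0<\Lambda_*<\Lambda^*$ throughout, and all constants may depend on them. We choose coordinates in which the cube containing the charges is $X=[2L,3L]^3$. Let $\cM$ be the set of measures $\mu$ as in Eq.~\eqref{eq:model} with between $1$ and $K$ distinct centers $y_i\in X$ and charges $\lambda_i\in[\Lambda_*,\Lambda^*]$. For $y_*\in(0,L]$, let $\cM(y_*)\subset\cM$ consist of the measures whose centers are at least $y_*$ apart. The number of centers is not known to the learner.

The operator $h_\mu$ is self-adjoint on $H^2(\R^3)$, and several fermions evolve under its second quantization. We write $\jb k=(1+|k|^2)^{1/2}$ and $\widehat g(k)=\int e^{-ik\cdot x}g(x)\dd x$, so that $\widehat V_\mu=4\pi|k|^{-2}\widehat\mu$. An unlabeled norm is the $L^2$ norm.

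\textbf{State preparation:} We prepare one fermion in the orbital
\[
 \fs(x)=\pi^{-1/2}e^{-|x|},
\]
which is centered outside $X$. This state has a definite particle number and hence respects the parity superselection rule.

\textbf{Measurement:} We choose any mesh $\ell\in(0,L]$ and partition space into the boxes $B_\bj=\ell([0,1)^3+\bj)$, $\bj\in\mathbb Z^3$. After the time $t=L\ell$ we record which box is occupied. The outcome has the distribution
\[
 p_\mu(\bj)=\int_{B_\bj}\bigl|e^{-ith_\mu}\fs\bigr|^2\dd x .
\]

\begin{algorithm}[H]
 \caption{Release and count}\label{protocol}
 \KwIn{$n\in\mathbb N$, $\ell\in(0,L]$}
 \KwOut{independent samples $\bj_1,\dots,\bj_n$ from $p_\mu$}
 \For{$m=1,\dots,n$}{
  Prepare one fermion in the state $\fs$\;
  Let it evolve for the time $t=L\ell$\;
  Record the index $\bj_m$ of the occupied box\;
 }
\end{algorithm}

We compare outcome distributions in the Hellinger distance and charge distributions in the Sobolev space $H^{-4}$:
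\[
 \dH(\mu,\nu)^2=\sum_\bj\Bigl(\sqrt{p_\mu(\bj)}-\sqrt{p_\nu(\bj)}\Bigr)^2,\qquad
 \nn\sigma_{-4}^2=\int|\widehat\sigma(k)|^2\jb k^{-8}\dd k .
\]

\begin{theorem}\label{thm:stability}
For every $K\in\mathbb N$ and $\ell\in(0,L]$ there are $c,C>0$ such that, for all $\mu,\nu\in\cM$,
\[
 c\,\nn{\mu-\nu}_{-4}\le\dH(\mu,\nu)\le C\,\nn{\mu-\nu}_{-4}.
\]
\end{theorem}

No separation of the centers is assumed here, and neither the charges nor the time have to be small. The proof is given in Section~\ref{sec:methods}.

\begin{remark}[Constants]\label{rem:constants}
Put $\eta=\eta_0K^{12}$, where $\eta_0\ge1$ depends only on $\Lambda^*$ and is fixed in Appendix~\ref{app:far}. In all statements and proofs about Algorithm~\ref{protocol}, the symbols $C$ and $1/c$ stand for quantities bounded by a fixed polynomial in $K$, $\ell^{-1}$ and $e^{\eta t}$. They may change from line to line. In particular they are finite for every mesh, and they are polynomial in $K$ for $\ell=LK^{-12}$.
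\end{remark}

\section{Learning clustered Coulomb potentials}\label{sec:learning}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let $K\in\mathbb N$ and $\ell\in(0,L]$. There is a constant $C$, as in Remark~\ref{rem:constants}, such that the following holds for all $\varepsilon,\delta\in(0,\frac12]$ and $y_*,s\in(0,L]$.
\begin{itemize}
\item[(a)] From $n\ge Cy_*^{-5}\varepsilon^{-2}\ln(1/\delta)$ samples of Algorithm~\ref{protocol} one can form an estimator with the following property. For every $\mu\in\cM(y_*)$, with probability at least $1-\delta$, it has the correct number of centers and, after relabeling,
\[
 |\widehat\lambda_i-\lambda_i|\le\varepsilon,\qquad|\widehat y_i-y_i|\le\varepsilon y_*\qquad\text{for all }i.
\]
\item[(b)] From $n\ge Cs^{-5}\ln(1/\delta)$ samples one can find the set of centers of any $\mu\in\cM$ up to Hausdorff distance $s$, with probability at least $1-\delta$.
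\end{itemize}
In both cases the total evolution time is $T_{\rm c}=L\ell n$.
\end{theorem}

\begin{proof}[Proof sketch]
The complete proof is in Appendix~\ref{app:upper}. A multipole expansion shows that $(\cM,\dH)$ is a doubling metric space. A tournament of robust tests therefore estimates $\mu$ to Hellinger accuracy $\cO(\sqrt{\ln(1/\delta)/n})$. Theorem~\ref{thm:stability} converts this into an $H^{-4}$ bound. Finally, a test function that isolates one center has $H^4$ norm $\cO(y_*^{-5/2})$.
\end{proof}

\begin{remark}
The estimator searches through a finite net, and we make no claim of computational efficiency. Unlike in \cite{BLMS}, the detectors have to extend far beyond the cube $X$. A finite array suffices: by Proposition~\ref{prop:far} below, with probability at least $1-\delta$ all $n$ fermions land within distance $C(n/\delta)^{1/5}$ of the origin.
\end{remark}

\subsection{Lower bound}

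Next, we show that better detectors, entangled probes and adaptivity do not improve on Theorem~\ref{thm:upper}, as long as the resolution of the prepared states is fixed.

\begin{definition}\label{def:fixed}
A function $f$ is \emph{$Q$-regular} if $|\widehat f(k)|\le Q\jb k^{-4}$ for all $k$. A protocol has \emph{fixed resolution}, with parameters $(N,Q,t_1)$, if each of its experiments has the following form. It selects at most $N$ orthonormal $Q$-regular modes and prepares any state of fermions in these modes, possibly entangled with an ancilla. It lets the fermions evolve without interruption for a time $t\le t_1$. It then performs an arbitrary measurement and keeps only the classical outcome. All choices may be random and may depend on earlier outcomes. We denote the worst-case number of experiments by $n$ and the worst-case total evolution time by $T_{\rm c}$.
\end{definition}

This class contains Algorithm~\ref{protocol}, since $\widehat{\fs}=8\sqrt\pi\jb k^{-4}$. It also contains the protocol of \cite{BLMS} with a smooth profile on any fixed grid. Regularity is invariant under translations, so the probes may be positioned with arbitrary precision.

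\begin{theorem}\label{thm:lower}
Let $K\ge2$. There is $c>0$, depending on $K,N,Q,t_1$, such that the following holds for $0<y_*,\varepsilon\le c$ and $0<\delta\le\frac18$. Suppose that a protocol of fixed resolution estimates the charges of every $\mu\in\cM(y_*)$ to precision $\varepsilon$, up to relabeling, with probability at least $1-\delta$. Then
\[
 n\ge c\,y_*^{-5}\varepsilon^{-2}\ln(1/\delta),\qquad T_{\rm c}\ge c\,y_*^{-3}\varepsilon^{-2}\ln(1/\delta).
\]
For the same protocols and $s\le c$, the task in Theorem~\ref{thm:upper}(b) requires $n\ge c\,s^{-5}\ln(1/\delta)$.
\end{theorem}

\begin{proof}[Proof sketch]
We move a charge of order $\varepsilon$ between two neighboring centers and shift their positions so that all moments up to order two are unchanged. Proposition~\ref{prop:diff} below shows that the evolved state then changes by $\cO(\varepsilon y_*^{5/2})$ in norm. The complete proof is in Appendix~\ref{app:lower}.
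\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give Eq.~\eqref{eq:rate}. For fixed small $y_*$ they also show that the optimal total evolution time in this class is $\Theta(\varepsilon^{-2}\ln(1/\delta))$.

\subsection{Detectors for smooth modes}

The local averages used in \cite{BLMS} are determined by time derivatives of amplitudes $\langle f,e^{-ith_\mu}f\rangle$. The next result shows that such amplitudes, for a fixed finite family of smooth modes, cannot give an exponent independent of $K$. This remains true if they are measured at arbitrary times.

\begin{theorem}\label{thm:smooth}
Let $K\ge4$ and let $\mathcal S\subset C_c^\infty(\R^3)$ be a finite-dimensional space. Consider adaptive protocols as in Definition~\ref{def:fixed}, with no bound on the evolution times, in which preparation and measurement act only on the modes in $\mathcal S$ and the ancilla. There is $c>0$, depending on $K$ and $\mathcal S$, such that for $y_*\le c$, locating the centers of every $\mu\in\cM(y_*)$ to within $y_*/5$ with probability $2/3$ requires
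\[
 n+T_{\rm c}\ge c\,y_*^{-(2\lfloor K/4\rfloor-1)}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
We compare a regular $K$-gon of equal charges with its rotation by $\pi/K$. By symmetry, only states with angular momentum of about $K/2$ or more can tell them apart. The centrifugal barrier keeps smooth states of this kind away from the polygon. The complete proof is in Appendix~\ref{app:smooth}.
\end{proof}

\section{Methods for far-field estimates and proof of Theorem~\ref{thm:stability}}\label{sec:methods}

Two clusters can agree in many multipole moments. An asymptotic formula for each of the two evolved states is then insufficient, because its error may be much larger than their difference. We need error bounds that inherit the cancellations in $\sigma=\mu-\nu$, and we express them through a majorant of $\widehat\sigma$.

For $R\ge1$, an \emph{$R$-weight} is a bounded nondecreasing function $w\colon[0,\infty)\to(0,\infty)$ that is constant on $[0,R]$ and for which $w(r)r^{-8/3}$ is nonincreasing. We write $w(k)=w(|k|)$ and
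\[
 [w]_R^2=\int_R^\infty w(r)^2r^{-6}\dd r .
\]
The definition gives $w(ar)\le a^{8/3}w(r)$ for $a\ge1$, as well as
\begin{equation}\label{eq:weights}
 w(k+p)\le(1+|p|)^{8/3}w(k),\qquad w(0)+\nn{w\jb k^{-4}}\le CR^{5/2}[w]_R .
\end{equation}
In the next two propositions, $\mu,\nu\in\cM\cup\{0\}$, $\sigma=\mu-\nu$, and $w$ is any $R$-weight with $|\widehat\sigma|\le w$. \emph{The constants do not depend on $R$, $w$, $\mu$ or $\nu$.} Both propositions are proved in Appendix~\ref{app:far}.

\begin{proposition}\label{prop:diff}
If $f$ is $Q$-regular and $t>0$, then $D=(e^{-ith_\mu}-e^{-ith_\nu})f$ satisfies
\[
 |\widehat D(k)|\le CQe^{\eta t}\min\{1,\sqrt t\,\jb k\}\,w(k)\jb k^{-4},
\]
where $C=\cO(K)$ is independent of $f$ and $t$.
\end{proposition}

Now let either $f=\fs$ and $F_0=2\fs(0)$, or $f\in C_c^\infty(\R^3)$ and $F_0=0$. With $\gamma(x)=e^{i|x|^2/4t}$, define
\begin{equation}\label{eq:F}
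 F_\mu(k)=F_0+\sum_i\lambda_i\gamma(y_i)f(y_i)e^{-ik\cdot y_i},\qquad
 \Psi_\mu(x)=\frac{4\pi\gamma(x)}{(4\pi it)^{3/2}}\Bigl(\frac{2t}{|x|}\Bigr)^4F_\mu\Bigl(\frac x{2t}\Bigr).
\end{equation}
Thus the cusp of $\fs$ acts like an additional known charge at the origin, and
\begin{equation}\label{eq:density}
 |\Psi_\mu(x)|^2=\frac{64\,t^5}{\pi|x|^8}\,|F_\mu(x/2t)|^2 .
\end{equation}

\begin{proposition}\label{prop:far}
Let $E_\mu=e^{-ith_\mu}f-\Psi_\mu$. Then $|F_\mu-F_\nu|\le Cw$, and
\begin{align}
 \nn{\one_{|x|\ge R}(E_\mu-E_\nu)}&\le CR^{-1/4}[w]_R,\label{eq:far-diff}\\
 \nn{\one_{|x|\ge r}E_\mu}&\le Cr^{-11/4}\qquad\text{for all }r\ge1.\label{eq:far-single}
\end{align}
Here $C$ depends on $f$, $t$ and $K$. For $f=\fs$ and $t=L\ell$ it is as in Remark~\ref{rem:constants}.
\end{proposition}

As a first consequence, we obtain the exact rate at which a smooth wave packet leaks to large distances.

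\begin{corollary}\label{cor:tail}
For fixed $f\in C_c^\infty(\R^3)$, $\mu\in\cM$ and $t>0$,
\[
 \lim_{r\to\infty}r^5\int_{|x|\ge r}|e^{-ith_\mu}f|^2\dd x=\frac{256}5\,t^5\sum_i\lambda_i^2|f(y_i)|^2 .
\]
\end{corollary}

\begin{proof}
By Eq.~\eqref{eq:far-single} we may replace the density by Eq.~\eqref{eq:density}. After rescaling $x$ by $r$, the cross terms in $|F_\mu|^2$ tend to zero by the Riemann--Lebesgue lemma. The diagonal terms give the claim, since $\int_{|x|\ge1}|x|^{-8}\dd x=4\pi/5$.
\end{proof}

For potentials with bounded derivatives of all orders, this probability decays faster than any power of $r$ \cite[Thm.~2.2]{HLS}. Corollary~\ref{cor:tail} shows that such a bound cannot be extended to Coulomb potentials with any exponent above $5$.

The far field reveals only the high frequencies of $\sigma$. The next lemma shows that these control the low frequencies when $\sigma$ has few atoms. Its first step is an averaging argument known from Nikolskii-type inequalities for exponential sums \cite{BE}.

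\begin{lemma}\label{lem:envelope}
Let $\sigma\ne0$ be a signed measure with at most $2K$ atoms, and let $R,a\ge1$. There is an $R$-weight $w\ge|\widehat\sigma|$ such that, with an absolute constant $C$,
\[
 [w]_R^2\le Ca^5K^{8/3}\int_{|q|\ge aR}|\widehat\sigma(q)|^2\jb q^{-8}\dd q .
\]
\end{lemma}

\begin{proof}
Let $U_r$ be the ball of radius $r$ about the origin and put $m(r)=\sup_{U_r}|\widehat\sigma|$. The functions $q\mapsto e^{-iq\cdot y}$, $y\in\supp\sigma$, span a translation-invariant space of dimension at most $2K$. Let $(\varphi_i)$ be an orthonormal basis of this space in $L^2(U_s)$. There is $q_0\in U_s$ with $\sum_i|\varphi_i(q_0)|^2\le2K/|U_s|$. Hence every $g$ in the space satisfies $|g(q_0)|^2\le2K|U_s|^{-1}\int_{U_s}|g|^2$.

We take $s=(4K)^{1/3}r$ and apply this to $g=\widehat\sigma(\cdot+k-q_0)$ for $k\in U_r$. This gives
\[
 m(r)^2\le\frac1{2|U_r|}\int_{U_{r+2s}}|\widehat\sigma|^2\le\frac{m(r)^2}2+\frac1{2|U_r|}\int_{r\le|q|\le5K^{1/3}r}|\widehat\sigma|^2 .
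\]
Absorbing the first term, using $m(r)\le m(ar)$ and exchanging the integrals, we obtain
\[
 \int_R^\infty m(r)^2r^{-6}\dd r\le a^5\int_{aR}^\infty m(r)^2r^{-6}\dd r\le Ca^5K^{8/3}\int_{|q|\ge aR}|\widehat\sigma(q)|^2|q|^{-8}\dd q .
\]
Now set $w(r)=\frac83\int_1^\infty m(v\max\{r,R\})v^{-11/3}\dd v$. This function is bounded, nondecreasing and at least $m$. For $r\ge R$ we have $w(r)r^{-8/3}=\frac83\int_r^\infty m(v)v^{-11/3}\dd v$, so $w$ is an $R$-weight. Minkowski's inequality and $\frac83\int_1^\infty v^{5/2-11/3}\dd v=16$ give $[w]_R^2\le16^2\int_R^\infty m(r)^2r^{-6}\dd r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Let $f=\fs$, $t=L\ell$, $\psi_\mu=e^{-ith_\mu}f$ and $\sigma=\mu-\nu\ne0$. For the upper bound, take $w$ from Lemma~\ref{lem:envelope} with $R=a=1$. Proposition~\ref{prop:diff} and Eq.~\eqref{eq:weights} give
\[
 \dH(\mu,\nu)\le\nn{\psi_\mu-\psi_\nu}\le C[w]_1\le C\nn\sigma_{-4}.
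\]

For the lower bound, let $R\ge\max\{1,10L\}$, to be fixed at the end. Take $w$ from Lemma~\ref{lem:envelope} with $a=\max\{1,2/t\}$. Put $r_\bj=\ell|\bj|$ and
\[
 I_\bj=\ell^{-3}\int_{B_\bj}\bigl(|F_\mu|^2-|F_\nu|^2\bigr)(x/2t)\dd x .
\]
Since $|F_\mu|,|F_\nu|\le C$ and $|F_\mu-F_\nu|\le Cw$, we have $|I_\bj|\le Cw(r_\bj)$ for all $\bj$. Let $\cJ=\{\bj:r_\bj\ge2R\}$. For $\bj\in\cJ$ and $x\in B_\bj$ we have $||x|-r_\bj|\le\sqrt3\ell\le r_\bj/10$.

\emph{Step 1: the counts control the numbers $I_\bj$.} We claim that
\begin{equation}\label{eq:step1}
 \sum_{\bj\in\cJ}r_\bj^{-8}|I_\bj|^2\le C\bigl(\dH(\mu,\nu)^2+R^{-1/4}[w]_R^2\bigr).
\end{equation}
Write $\nn\cdot_\bj$ for the norm of $L^2(B_\bj)$. Call $\bj\in\cJ$ \emph{good} if $\nn{E_\mu}_\bj+\nn{E_\nu}_\bj\le r_\bj^{-4-1/8}$, and \emph{bad} otherwise. By Eq.~\eqref{eq:far-single}, there are at most $Cr^{3-1/4}$ bad indices with $r\le r_\bj<2r$. Their total contribution to Eq.~\eqref{eq:step1} is therefore at most
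\[
 C\sum_{r=2R,4R,\dots}r^{-5-1/4}w(2r)^2\le CR^{-1/4}[w]_R^2 .
\]
For a good index, we integrate the identity
\[
 |\psi_\mu|^2-|\psi_\nu|^2=|\Psi_\mu|^2-|\Psi_\nu|^2+\operatorname{Re}\bigl[(\Psi_\mu-\Psi_\nu)\overline{(E_\mu+E_\nu)}\bigr]+\operatorname{Re}\bigl[(E_\mu-E_\nu)\overline{(\psi_\mu+\psi_\nu)}\bigr]
\]
over $B_\bj$. By Eq.~\eqref{eq:density}, the integral of $|\Psi_\mu|^2-|\Psi_\nu|^2$ differs from $64\pi^{-1}t^5\ell^3r_\bj^{-8}I_\bj$ by at most $Cw(r_\bj)r_\bj^{-9}$. Moreover,
\[
 \nn{\Psi_\mu-\Psi_\nu}_\bj\le Cw(r_\bj)r_\bj^{-4},\qquad
 \sqrt{p_\mu(\bj)}+\sqrt{p_\nu(\bj)}=\nn{\psi_\mu}_\bj+\nn{\psi_\nu}_\bj\le Cr_\bj^{-4}.
\]
The Cauchy--Schwarz inequality now yields
\[
 r_\bj^{-4}|I_\bj|\le C\Bigl(\bigl|\sqrt{p_\mu(\bj)}-\sqrt{p_\nu(\bj)}\bigr|+\nn{E_\mu-E_\nu}_\bj+w(r_\bj)r_\bj^{-4-1/8}\Bigr).
\]
Squaring, summing and using Eq.~\eqref{eq:far-diff} proves Eq.~\eqref{eq:step1}.

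\emph{Step 2: holographic inversion.} Expanding the squares in Eq.~\eqref{eq:F} shows that $|F_\mu|^2-|F_\nu|^2=\widehat\tau$. Here $\tau$ is a finite complex measure supported in the three disjoint cubes $X$, $-X$ and $[-L,L]^3$, and its restriction to $X$ is $F_0\gamma f\sigma$. Put $k_\bj=\bj/2L$, so that $|k_\bj|=r_\bj/2t$. Since $t=L\ell$,
\[
 I_\bj=\int e^{-ik_\bj\cdot y}S(y)\dd\tau(y),\qquad S(y)=\int_{[0,1]^3}e^{-iv\cdot y/2L}\dd v .
\]
The function $S$ has no zero in $(-4\pi L,4\pi L)^3$. Choose $\chi\in C_c^\infty((L,4L)^3)$ equal to one near $X$, and set $\zeta=\chi/(F_0\gamma fS)\in C_c^\infty(\R^3)$. We expand $e^{-iq\cdot y}\zeta(y)$ in a Fourier series on $(-2\pi L,2\pi L)^3$, which contains $\supp\tau$, and integrate against $S\dd\tau$. This gives
\[
 \widehat\sigma(q)=(4\pi L)^{-3}\sum_\bj\widehat\zeta(q-k_\bj)I_\bj,\qquad\text{hence}\qquad|\widehat\sigma(q)|^2\le C\sum_\bj\jb{q-k_\bj}^{-12}|I_\bj|^2 .
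\]
Integrate the last inequality against $\jb q^{-8}$ over $|q|\ge aR$. An index $\bj\in\cJ$ contributes at most $Cr_\bj^{-8}|I_\bj|^2$. There are at most $CR^3$ other indices. Each of them satisfies $|k_\bj|\le|q|/2$ and contributes at most $CR^{-17}w(0)^2\le CR^{-12}[w]_R^2$.

\emph{Step 3: absorbing the error.} Lemma~\ref{lem:envelope}, Step 2 and Eq.~\eqref{eq:step1} combine to
\[
 [w]_R^2\le C_1\bigl(\dH(\mu,\nu)^2+R^{-1/4}[w]_R^2\bigr),
\]
with $C_1$ independent of $R$. We fix $R=\max\{1,10L,(2C_1)^4\}$. As $[w]_R$ is finite, it follows that $[w]_R\le C\dH(\mu,\nu)$. By Eq.~\eqref{eq:weights}, $\nn\sigma_{-4}\le CR^{5/2}[w]_R\le C\dH(\mu,\nu)$.
\end{proof}

\section{Conclusions}

For protocols of fixed resolution and any fixed $K\ge2$, we have determined the number of experiments needed to learn a cluster of Coulomb centers, up to constant factors. The grid does not have to depend on the separation, and particle counting is as good as any other measurement. The exponent $5$ in the cost is the exponent with which the Coulomb singularity sends probability to large distances.

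Three questions remain open. Our bounds on the total evolution time agree in $\varepsilon$ and $\delta$, but leave its dependence on the separation between $y_*^{-3}$ and $y_*^{-5}$. We have not determined the optimal dependence on $K$. Finally, it would be useful to attain the rate \eqref{eq:rate} with efficient post-processing, for which the linear inversion formula in Section~\ref{sec:methods} is a natural starting point.

\appendix

\section{Technical proofs: learning bounds}\label{app:learning}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For $\phi\in C_c^\infty(\R^3)$, $y\in\R^3$ and $0<s\le2L$, duality and scaling give
\begin{equation}\label{eq:test}
 \Bigl|\int\phi\Bigl(\frac{x-y}s\Bigr)\dd\sigma(x)\Bigr|\le C_\phi\,s^{-5/2}\nn\sigma_{-4}.
\end{equation}
Suppose that a center $y$ of one of $\mu,\nu\in\cM$ has distance $s>0$ from the support of the other. Taking $\phi\ge0$ supported in the open unit ball with $\phi(0)=1$, we find $\Lambda_*\le Cs^{-5/2}\nn{\mu-\nu}_{-4}$. The Hausdorff distance therefore satisfies
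\begin{equation}\label{eq:hausdorff}
 \operatorname{dist}_{\rm Haus}(\supp\mu,\supp\nu)\le C\nn{\mu-\nu}_{-4}^{2/5}.
\end{equation}

\begin{lemma}\label{lem:doubling}
For $r>0$ and $m\ge2$, an $r$-separated subset of $(\cM,\dH)$ has at most $m^C$ points in any ball of radius $mr$.
\end{lemma}

\begin{proof}
It suffices to prove the bound $e^C$ for $m=2$. Indeed, every ball is then covered by $e^C$ balls of half its radius, and one can iterate.

By Theorem~\ref{thm:stability}, the points in question lie in an $H^{-4}$ ball of some radius $\varrho$ about some $\mu\in\cM$, and they are $a\varrho$-separated in $H^{-4}$ with $1\le1/a\le C$. By Eq.~\eqref{eq:hausdorff}, all their centers lie within $C\varrho^{2/5}$ of $\supp\mu$. Cover this region by balls of radius $s$ about points $z_1,z_2,\dots$. Let $Y\subset H^{-4}$ be the real span of the distributions $\partial^\alpha\delta_{z_i}$ with $|\alpha|\le2$.

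For $|y-z_i|\le s$, the function $e^{-ik\cdot(y-z_i)}$ differs from its Taylor polynomial of degree two by at most $C\min\{(s|k|)^3,(s|k|)^2\}$. Since
\[
 \int\min\{(s|k|)^6,(s|k|)^4\}\,|k|^{-8}\dd k=8\pi s^5,
\]
each of our points lies within $CK\Lambda^*s^{5/2}$ of $Y$. Choose $s$ so that this equals $a\varrho/4$. Then at most $C$ balls are needed, so $\dim Y\le C$. The orthogonal projections of the points onto $Y$ are $a\varrho/2$-separated and lie in a ball of radius $\varrho$. Comparing volumes bounds their number by $(1+4/a)^{\dim Y}\le e^C$.
\end{proof}

We use the robust tests of Le Cam and Birg\'e \cite{LeCam,Birge} in the following form. If $P_0$ and $P_1$ have Hellinger distance $d$, there is a test on $n$ independent samples from $P$ that returns $i$ with probability at least $1-e^{-nd^2/8}$ whenever $P$ is within Hellinger distance $d/4$ of $P_i$. The construction of an estimator from these tests is also theirs, and we include it for completeness.

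Let $\mathcal N$ be a maximal $r$-separated set for $\dH$, taken in $\cM(y_*)$ for part (a) and in $\cM$ for part (b). It is finite by Lemma~\ref{lem:doubling}. Run the test for every pair in $\mathcal N$. The score of a candidate is its largest distance to a candidate that beats it, or zero if there is none. Output a candidate $\widetilde\mu$ of minimal score.

Let $\mu_0\in\mathcal N$ be within $r$ of the true $\mu$. By Lemma~\ref{lem:doubling}, the probability that $\mu_0$ has score at least $4r$ is at most
\[
 \sum_{m\ge4}(m+1)^Ce^{-nm^2r^2/8}.
\]
This is at most $\delta$ once $nr^2\ge C\ln(1/\delta)$. Outside this event, both $\mu_0$ and $\widetilde\mu$ have score below $4r$. Either they coincide or one beats the other, so $\dH(\widetilde\mu,\mu)\le5r$. Theorem~\ref{thm:stability} gives $\nn{\widetilde\mu-\mu}_{-4}\le Cr$.

Part (b) follows from Eq.~\eqref{eq:hausdorff} with $r=cs^{5/2}$. For part (a), take $r=c\varepsilon y_*^{5/2}$. For small $c$ the Hausdorff distance of the supports is at most $y_*/4$. Both supports are $y_*$-separated, so this matches their points bijectively. Let $\phi$ be supported in $\{|x|<\frac12\}$ and equal to one on $\{|x|\le\frac14\}$. Apply Eq.~\eqref{eq:test} with $y=y_i$ and $s=y_*$ to $\phi$ and to the components of $x\phi(x)$. This gives
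\[
 |\widehat\lambda_i-\lambda_i|\le Cy_*^{-5/2}r,\qquad\widehat\lambda_i\,|\widehat y_i-y_i|\le Cy_*^{-3/2}r,
\]
which proves the claim for small $c$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Constants in this subsection may depend on $K,N,Q,t_1$. Put $\lambda=(\Lambda_*+\Lambda^*)/2$. For $0\le a\le\frac12$, let $\mu_a$ consist of two charges on the line through the midpoint $y_0$ of $X$ in the first coordinate direction. Relative to $y_0$, we place
\[
 \lambda(1+a)\ \text{ at }\ -\frac{y_*}2\sqrt{\frac{1-a}{1+a}},\qquad\qquad\lambda(1-a)\ \text{ at }\ \frac{y_*}2\sqrt{\frac{1+a}{1-a}} .
\]
Their distance is $y_*/\sqrt{1-a^2}\ge y_*$. The moments of order $0$, $1$ and $2$ are $2\lambda$, $0$ and $\lambda y_*^2/2$, independently of $a$. We compare $\mu=\mu_0$ with $\nu=\mu_{3\varepsilon/\lambda}$. For small $y_*$ and $\varepsilon$ both lie in $\cM(y_*)$. Their charges differ by $3\varepsilon$, so the protocol distinguishes them with error probability at most $\delta$.

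As a function of $v=y_*k_1$, the derivative $\partial_a(e^{ik\cdot y_0}\widehat{\mu_a}(k))$ is $\cO(|v|^3)$ near zero and $\cO(1+|v|)$ everywhere, uniformly in $a$. Hence $|\widehat\mu-\widehat\nu|$ is bounded by the $1$-weight
\[
 w(r)=C\min\bigl\{\varepsilon(y_*\bar r)^{8/3},\ \varepsilon y_*\bar r,\ 1\bigr\},\qquad\bar r=\max\{r,1\}.
\]
We apply Proposition~\ref{prop:diff} and split the integral over $k$ at $|k|=1/y_*$. For every $Q$-regular $f$ and $t\le t_1$, this gives
\begin{equation}\label{eq:onebody}
 \nn{(e^{-ith_\mu}-e^{-ith_\nu})f}^2\le C\varepsilon^2\min\{y_*^5,\,ty_*^3\}.
\end{equation}

Consider one experiment, conditioned on the past. By enlarging the ancilla we may assume that its initial state is pure. Let $P$ project onto its modes, and write $U=e^{-ith_\mu}$ and $U'=e^{-ith_\nu}$. In the sector with $m\le N$ particles,
\[
 U^{\otimes m}-U'^{\otimes m}=\sum_{i=1}^mU^{\otimes(i-1)}\otimes(U-U')\otimes U'^{\otimes(m-i)}.
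\]
The two final states therefore satisfy $\nn{\Phi-\Phi'}\le N\nn{(U-U')P}_{\rm op}$. Bounding the operator norm by the Hilbert--Schmidt norm shows that $\nn{\Phi-\Phi'}^2$ also obeys the bound \eqref{eq:onebody}.

For any measurement, the Cauchy--Schwarz inequality shows that the affinity $\int\sqrt{\mathrm dp\,\mathrm dp'}$ of the two outcome distributions is at least
\[
 |\langle\Phi,\Phi'\rangle|\ge1-\tfrac12\nn{\Phi-\Phi'}^2\ge e^{-\beta},\qquad\beta=C\varepsilon^2\min\{y_*^5,ty_*^3\},
\]
provided that $\varepsilon$ and $y_*$ are small. Let $\beta_i$ be this quantity for the $i$th experiment; it depends only on the past. Let $\mathbb P$ and $\mathbb P'$ be the two laws of the full transcript. Integrating out the outcomes from the last to the first gives $\int e^{\sum_i\beta_i}\sqrt{\mathrm d\mathbb P\,\mathrm d\mathbb P'}\ge1$. Consequently,
\[
 \int\sqrt{\mathrm d\mathbb P\,\mathrm d\mathbb P'}\ge\exp\bigl(-C\varepsilon^2\min\{ny_*^5,\,T_{\rm c}y_*^3\}\bigr).
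\]
On the other hand, splitting the integral according to the decision of the protocol bounds it by $2\sqrt\delta\le\delta^{1/6}$. This proves the first two claims.

For the last claim, fix a small admissible value of $\varepsilon$. The supports of $\mu$ and $\nu$ have Hausdorff distance at least $3\varepsilon y_*/(2\lambda)$. Choose $y_*$ so that this equals $3s$, and apply the same argument.\qed

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Constants in this subsection may depend on $K$ and $\mathcal S$. We move the origin to the midpoint of $X$. Let $\mu$ consist of charges $\Lambda_*$ at the vertices of a regular $K$-gon of side $y_*$, centered at the origin in the plane $x_3=0$. Its radius is $s=y_*/(2\sin(\pi/K))$. Let $\nu$ be its rotation by $\pi/K$. The two vertex sets are at least $y_*/2$ apart, so a successful protocol distinguishes $\mu$ from $\nu$.

Put $J=2\lfloor K/4\rfloor$ and $D_t=e^{-ith_\mu}-e^{-ith_\nu}$. We will prove that, for unit vectors $f,g\in\mathcal S$,
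\begin{equation}\label{eq:amplitudes}
 |\langle g,D_tf\rangle|\le C(1+|t|)s^{J-1}.
\end{equation}
This implies the theorem, as follows. Under the evolution, a normal-ordered monomial in the creation and annihilation operators of modes $g\in\mathcal S$ becomes the same monomial for the modes $e^{ith}g$. Its matrix elements between states of the modes $\mathcal S$ are unchanged if each $e^{ith}g$ is projected onto $\mathcal S$. The induced channel on these finitely many modes is thus a polynomial in the amplitudes $\langle g,e^{-ith}f\rangle$ and their conjugates. By Eq.~\eqref{eq:amplitudes}, the two channels have diamond distance at most $C(1+t)s^{J-1}$. Summing over the experiments, the transcripts have total variation distance at most $C(n+T_{\rm c})s^{J-1}$, and this has to be at least $1/3$.

\emph{Reduction to large angular momentum.} Let $\Pi$ project onto the angular momenta $|m|\ge J$ about the $x_3$-axis. Both evolutions couple $m$ to $m'$ only if $K$ divides $m-m'$. For $|m|,|m'|<J$ this forces $m=m'$, and such matrix elements are invariant under rotating the polygon. Hence $(1-\Pi)D_t(1-\Pi)=0$. Since $D_t^*=D_{-t}$, it suffices to bound $\nn{D_t\Pi f}$ for all real $t$.

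Let $\bar V$ be the average of $V_\mu$ over rotations about the axis, which is also the average of $V_\nu$. The operator $\bar h=-\Delta+\bar V$ is self-adjoint on $H^2$ and commutes with $\Pi$. We compare both evolutions with that of $\bar h$.

The function $\Pi f$ lies in $C_c^\infty$ and is $\cO(|x|^J)$, because polynomials of degree below $J$ contain only angular momenta $|m|<J$. Let $\widetilde f$ be its product with a smooth radial cutoff at scale $s$ that vanishes for $|x|\le2s$ and equals one for $|x|\ge3s$. Then $\nn{\Pi f-\widetilde f}\le Cs^J$. On the support of $\widetilde f$ we have $|\partial^\alpha\widetilde f|\le C|x|^{J-|\alpha|}$ and $|\partial^\alpha\bar V|\le C|x|^{-1-|\alpha|}$ for $|\alpha|\le J$. Therefore $u=e^{-it\bar h}\widetilde f\in\ran\Pi$ satisfies $\nn{\bar h^{J/2}u}\le C$, uniformly in $t$ and $s$.

\emph{The centrifugal barrier.} Let $\phi\in H^2\cap\ran\Pi$, $1\le b\le J-1$ and $\rho=\min\{|x|^{-b},M\}$ with $M<\infty$. Integration by parts, $\bar V\ge0$ and $|\nabla\rho|\le b\rho/|x|$ give
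\[
 \nn{\nabla(\rho\phi)}^2-b^2\nn{|x|^{-1}\rho\phi}^2\le\operatorname{Re}\langle\rho^2\phi,\bar h\phi\rangle\le\nn{|x|^{-1}\rho\phi}\,\nn{|x|^{1-b}\bar h\phi}.
\]
The angular derivative alone gives $\nn{\nabla(\rho\phi)}\ge J\nn{|x|^{-1}\rho\phi}$. As $b<J$, we conclude that
\[
 J\nn{|x|^{-1}\rho\phi}\le\nn{\nabla(\rho\phi)}\le C\nn{|x|^{1-b}\bar h\phi},
\]
uniformly in $M$. Apply this successively to $\phi=\bar h^{J/2-i}u$ with $b=2i-1$, for $i=1,\dots,J/2$, letting $M\to\infty$ each time. In the last step we also apply Hardy's inequality about an arbitrary point $y$. The result is
\begin{equation}\label{eq:barrier}
 \sup_y\,\nn{|x-y|^{-1}|x|^{1-J}u}\le C .
\end{equation}

\emph{Comparison.} We have the pointwise bound $|V_\mu-\bar V|\le C(s/|x|)^{J-1}(V_\mu+\bar V)$. It is immediate for $|x|\le2s$. For $|x|>2s$, the polygon and its rotational average have the same moments of degree below $K$, so Taylor's theorem gives $|V_\mu-\bar V|\le Cs^K|x|^{-K-1}$, while $V_\mu\ge c/|x|$.

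By Eq.~\eqref{eq:barrier} it follows that $\nn{(V_\mu-\bar V)u}\le Cs^{J-1}$. Duhamel's formula gives $\nn{(e^{-ith_\mu}-e^{-it\bar h})\widetilde f}\le C|t|s^{J-1}$, and the same holds for $\nu$. Together with $\nn{\Pi f-\widetilde f}\le Cs^J$, this proves Eq.~\eqref{eq:amplitudes}.\qed

\section{Technical proofs: the far field}\label{app:far}

Throughout this appendix, $\mu,\nu,\sigma$ and $w$ are as in Propositions~\ref{prop:diff} and~\ref{prop:far}. We write $W=V_\mu-V_\nu$ and $G(z)=(-\Delta-z)^{-1}$. In the spirit of \cite{Faddeev}, we sum the Born series in a weighted supremum norm in momentum space,
\[
 \nn g_w=\operatorname*{ess\,sup}_k\frac{\jb k^2|\widehat g(k)|}{w(k)} .
\]
We write $\nn\cdot_\one$ for the weight $w\equiv1$. Since each weight is bounded above and below, these norms all define the same Banach space, which embeds in $L^2$.

\subsection{A convolution inequality}

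\begin{lemma}\label{lem:conv}
Let $\operatorname{Im}z\ge1$, $\kappa=|z|^{1/2}$ and $\theta(z)=\kappa^{-5/6}\max\{1,\kappa/R\}^{2/3}$, so that $\theta(z)\le|z|^{-1/12}$. For every $R$-weight $w$, with an absolute constant $C$,
\[
 \int\frac{w(p)+w(k-p)}{|k-p|^2\,\bigl||p|^2-z\bigr|\,\jb p^2}\dd p\le C\theta(z)\frac{w(k)}{\jb k^2}.
\]
\end{lemma}

\begin{proof}
We have $||p|^2-z|\ge\max\{1,||p|^2-\kappa^2|\}\ge||p|^2-\kappa^2|^{11/12}$. We first show that
\begin{equation}\label{eq:basic}
 \sup_q\int\frac{\mathrm dp}{|q-p|^2\,||p|^2-\kappa^2|^{11/12}}\le C\kappa^{-5/6}.
\end{equation}
By scaling we may take $\kappa=1$. The case $q=0$ is immediate. Otherwise, integration over the angles gives
\[
 2\pi\int_0^\infty\varphi(r/|q|)\,|r^2-1|^{-11/12}\dd r,\qquad\varphi(v)=v\ln\frac{v+1}{|v-1|}.
\]
The function $\varphi$ is bounded except for a logarithmic singularity at $v=1$. Hence $\int_0^A\varphi(r/|q|)^{13}\dd r\le CA$ for all $A>0$ and all $q$. Apply H\"older's inequality with exponents $13$ and $13/12$ on $[0,2]$ and on each interval $[2^m,2^{m+1}]$, $m\ge1$. This bounds the integral by $C\sum_{m\ge0}2^{-5m/6}$ and proves Eq.~\eqref{eq:basic}.

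In the region $|p|\le2\jb k$, the numerator is at most $Cw(k)$, and
\[
 \frac1{|k-p|^2\jb p^2}\le\frac2{\jb k^2}\Bigl(\frac1{|k-p|^2}+\frac1{|p|^2}\Bigr).
\]
So Eq.~\eqref{eq:basic} gives the required bound for this region.

In the region $|p|>2\jb k$ we have $|p|/2\le|k-p|\le2|p|$, and
\[
 \frac{w(p)}{\jb p^2}\le2\,\frac{w(k)}{\jb k^2}\max\{1,|p|/R\}^{2/3}.
\]
For $|p|\le R$ this holds because $w(p)=w(k)$. For $|p|>R$ it follows from $w(p)\le w(k)(|p|/\max\{|k|,R\})^{8/3}$. This region therefore contributes at most
\[
 C\frac{w(k)}{\jb k^2}\max\{1,\kappa/R\}^{2/3}\int_0^\infty\frac{\max\{1,r/\kappa\}^{2/3}}{|r^2-\kappa^2|^{11/12}}\dd r .
\]
The last integral converges, since its integrand decays like $r^{-7/6}$, and by scaling it equals $C\kappa^{-5/6}$.
\end{proof}

Since $|\widehat V_\mu|\le4\pi K\Lambda^*|k|^{-2}$ and $|\widehat W|\le4\pi w|k|^{-2}$, Lemma~\ref{lem:conv} gives
\begin{equation}\label{eq:operators}
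 \nn{V_\mu G(z)g}_w\le CK\Lambda^*\theta(z)\nn g_w,\qquad\nn{WG(z)g}_w\le C\theta(z)\nn g_\one,
\end{equation}
with an absolute constant. A $Q$-regular function has the form $f=G(i)g$ with $\nn g_\one\le Q$. Hence
\begin{equation}\label{eq:Wf}
 \nn{Wf}_w\le CQ,\qquad\nn{(h_\mu+1)f}_\one\le C(1+K\Lambda^*)Q .
\end{equation}
We now fix $\eta_0\ge1$ so that the first factor $CK\Lambda^*\theta(z)$ in Eq.~\eqref{eq:operators} is at most $1/4$ on the line $\Gamma=\R+i\eta$, where $\eta=\eta_0K^{12}$. This choice does not depend on $R$ or $w$.

\subsection{Proof of Proposition~\ref{prop:diff}}

For a self-adjoint $h\ge0$, $f$ in its domain and $t\ge0$, the spectral theorem and the residue theorem give
\begin{equation}\label{eq:contour}
 e^{-ith}f-e^{it}f=\frac1{2\pi i}\int_\Gamma\frac{e^{-itz}}{z+1}(h-z)^{-1}(h+1)f\dd z .
\end{equation}
The line $\Gamma$ is oriented from left to right. The integral converges absolutely in $L^2$, because $\int_\Gamma\nn{(h-z)^{-1}g}^2|\mathrm dz|=\pi\nn g^2/\eta$.

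For $z\in\Gamma$, define $g_\mu=(1+V_\mu G)^{-1}(h_\mu+1)f$ by the Neumann series. Then $(h_\mu-z)^{-1}(h_\mu+1)f=Gg_\mu$ and $\nn{g_\mu}_\one\le CQ$, where from now on $C=\cO(K)$. The resolvent identity gives $g_\mu-g_\nu=Wf+\xi(z)$, with
\begin{equation}\label{eq:xi}
 \xi(z)=-(1+V_\mu G)^{-1}\bigl(V_\mu GWf+WGg_\nu\bigr),\qquad\nn{\xi(z)}_w\le CQ\,\theta(z).
\end{equation}
The bound follows from Eqs.~\eqref{eq:operators} and~\eqref{eq:Wf}. Put $u=(1-\Delta)^{-1}(Wf)$. Applying Eq.~\eqref{eq:contour} to the pairs $(h_\mu,f)$, $(h_\nu,f)$ and $(-\Delta,u)$, we obtain
\begin{equation}\label{eq:decomp}
 D=e^{it\Delta}u-e^{it}u+\cR,\qquad\cR=\frac1{2\pi i}\int_\Gamma\frac{e^{-itz}}{z+1}G(z)\xi(z)\dd z .
\end{equation}
The first two terms together satisfy the claimed bound, because $|\widehat u|\le CQw\jb k^{-4}$ and $|e^{-it|k|^2}-e^{it}|\le2\min\{1,\sqrt t\jb k\}$.

For the remainder we use $|z+1|\ge|z|/2$ and the following two estimates, the first for any $\rho\ge1$:
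\begin{equation}\label{eq:integrals}
 \int_{\Gamma\cap\{|z|\ge\rho^2\}}\frac{|\mathrm dz|}{|z|^{13/12}\,||k|^2-z|}\le C\frac{\rho^{-1/6}\ln(2\rho)}{\rho^2+|k|^2},\qquad
 \int_\Gamma\frac{|\mathrm dz|}{|z|^{7/12}\,||k|^2-z|}\le\frac C{\jb k}.
\end{equation}
To check them, separate the part of $\Gamma$ where $|k|^2/2\le|z|\le2|k|^2$. On this part $\int||k|^2-z|^{-1}|\mathrm dz|\le C\ln(2+|k|)$. On the rest, $||k|^2-z|\ge(|k|^2+|z|)/3$.

The first estimate with $\rho=1$, together with $\theta(z)\le|z|^{-1/12}$, gives $|\widehat\cR|\le CQe^{\eta t}w\jb k^{-4}$. By Eq.~\eqref{eq:decomp}, $\cR$ vanishes at $t=0$. We may therefore replace $e^{-itz}$ in its definition by $e^{-itz}-1$, whose modulus is at most $2e^{\eta t}\sqrt{t|z|}$. The second estimate then gives $|\widehat\cR|\le CQe^{\eta t}\sqrt t\,w\jb k^{-3}$.\qed

\subsection{Proof of Proposition~\ref{prop:far}}

For both choices of $f$ there is a $Q$ such that $e^{b\cdot x}f$ is $Q$-regular for all $b\in\R^3$ with $|b|\le\frac1{10}$. For $\fs$ this follows from the Fourier transform $8\sqrt\pi(1+(k+ib)^2)^{-2}$, where $(k+ib)^2=(k+ib)\cdot(k+ib)$. We absorb $Q$ and $e^{\eta t}$ into the constants. By Eq.~\eqref{eq:Wf}, for these $b$,
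\begin{equation}\label{eq:ub}
 \bigl|\widehat{e^{b\cdot x}u}(k)\bigr|=\frac{\bigl|\widehat{We^{b\cdot x}f}(k)\bigr|}{|1+(k+ib)^2|}\le Cw(k)\jb k^{-4}.
\end{equation}

\emph{Step 1: far from the charges, $D$ is a free wave.} We show that
\begin{equation}\label{eq:free}
 \nn{\one_{|x|\ge R}(D-e^{it\Delta}u)}\le CR^{-1/4}[w]_R .
\end{equation}
Put $\rho=R^{99/100}$. Split $\cR=\cR_>+\cR_<$ in Eq.~\eqref{eq:decomp} according to whether $|z|\ge\rho^2$ or $|z|<\rho^2$.

For $|z|\ge\rho^2$ we have $\theta(z)\le\rho^{-2/3}|z|^{-1/12}$. Eqs.~\eqref{eq:xi} and~\eqref{eq:integrals} give
\[
 |\widehat{\cR_>}(k)|\le C\rho^{-5/6}\ln(2\rho)\,\frac{w(k)}{\jb k^2(\rho^2+|k|^2)} .
\]
Integrating separately over $|k|\le R$ and $|k|>R$, we find
\[
 \nn{\cR_>}\le C\rho^{-5/6}\ln(2\rho)\bigl(\rho^{-2}w(0)+[w]_R\bigr)\le CR^{-1/4}[w]_R .
\]
The last step uses Eq.~\eqref{eq:weights} and $\rho^{-17/6}R^{5/2}=R^{-0.305}$.

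For $|z|<\rho^2$ we use a Combes--Thomas argument \cite{CT}. Let $|b|=1/(10\rho)$. The kernel of $G(z)$ decays at the rate $\operatorname{Im}\sqrt z\ge1/(2\rho)>|b|$. Hence $e^{b\cdot x}G(z)e^{-b\cdot x}$ is the Fourier multiplier $((k+ib)^2-z)^{-1}$. Moreover,
\[
 |(k+ib)^2-z|\ge\tfrac12\bigl||k|^2-z\bigr| .
\]
Indeed, $2|k||b|+|b|^2$ is at most $\frac12$ for $|k|\le2\rho$, where $||k|^2-z|\ge1$. It is at most $\frac18|k|^2$ for $|k|>2\rho$, where $||k|^2-z|\ge\frac34|k|^2$.

Thus Eq.~\eqref{eq:operators} holds for the conjugated resolvent with an additional factor $2$, and the Neumann series still converge. Multiplying them by $e^{b\cdot x}$ term by term replaces $f$ by $e^{b\cdot x}f$ and $(1-\Delta)f$ by $e^{b\cdot x}(1-\Delta)f$. These satisfy the same bounds as before, so $\nn{e^{b\cdot x}\xi(z)}_w\le C$. We also have $\jb k^2\le C\rho^2||k|^2-z|$, and this part of $\Gamma$ has length at most $2\rho^2$. With Eqs.~\eqref{eq:ub} and~\eqref{eq:weights}, we obtain
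\[
 \nn{e^{b\cdot x}\cR_<}+\nn{e^{b\cdot x}u}\le C\rho^4\nn{w\jb k^{-4}}\le CR^7[w]_R .
\]
Let $b$ run through the six coordinate directions. For $|x|\ge R$, at least one of them satisfies $b\cdot x\ge R^{1/100}/20$. Hence $\cR_<$ and $u$ have norm at most $CR^7e^{-R^{1/100}/20}[w]_R$ on $\{|x|\ge R\}$. This proves Eq.~\eqref{eq:free}.

\emph{Step 2: the amplitude of the free wave.} The free propagator factorizes as
\begin{equation}\label{eq:factor}
 (e^{it\Delta}g)(x)=(4\pi it)^{-3/2}\gamma(x)\,\widehat{\gamma g}(x/2t).
\end{equation}
We therefore need the behavior of $\widehat{\gamma u}$ at large $k$. Write $g\in\cF_m$ if $|\widehat g|\le Cw\jb k^{-m}$. A derivative maps $\cF_m$ to $\cF_{m-1}$. By Eq.~\eqref{eq:weights}, multiplication by a Schwartz function preserves $\cF_m$, with a constant controlled by finitely many of its seminorms. For $f=\fs$, the seminorms that occur below are polynomial in $1/t$, as Remark~\ref{rem:constants} requires.

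Let $\chi\in C_c^\infty((L,4L)^3)$ equal one near $X$, and put $\phi=\chi\gamma f\in C_c^\infty$. Since $\sigma\in\cF_0$, the function $F_\mu-F_\nu=\widehat{\phi\sigma}$ is bounded by $Cw$. This is the first assertion of the proposition. We need three more observations.
\begin{itemize}
\item[(1)] If $\Theta$ is smooth with polynomially bounded derivatives, then $\Theta u\in\cF_4$ and $|\widehat{\Theta f}|\le C\jb k^{-4}$. To see this, let $Z=\sum_be^{b\cdot x}$, summed over the six coordinate vectors of length $\frac1{10}$. Then $\Theta/Z$ is a Schwartz function and $\Theta u=\sum_b(\Theta/Z)e^{b\cdot x}u$, so Eq.~\eqref{eq:ub} applies. The argument for $f$ is the same, with the weight $1$.
\item[(2)] For $\phi'\in C_c^\infty$ we have $\phi'W\in\cF_2$, by Eq.~\eqref{eq:Wf}.
\item[(3)] We have $(1-\chi)\gamma Wf\in\cF_4$. To see this, let $\chi_1\in C_c^\infty$ equal one near $X$ and be supported in the interior of $\{\chi=1\}$. For $x\in\supp(1-\chi)$, the derivative $\partial^\alpha W(x)$ is the pairing of $\sigma$ with $\chi_1(y)\partial_x^\alpha|x-y|^{-1}$. These test functions form a bounded set of Schwartz functions, so $|\partial^\alpha W(x)|\le C_\alpha w(0)$ by Eq.~\eqref{eq:weights}. Now apply (1) with $\Theta=(1-\chi)\gamma W/w(0)$.
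\end{itemize}
The Leibniz rule, $-\Delta u=Wf-u$ and $-\Delta W=4\pi\sigma$ give
\begin{align*}
 -\Delta(\gamma u)-\phi W&=(1-\chi)\gamma Wf-\gamma u+u\Delta\gamma-2\nabla\cdot(u\nabla\gamma)\in\cF_3,\\
 -\Delta(\phi W)-4\pi\phi\sigma&=W\Delta\phi-2\nabla\cdot(W\nabla\phi)\in\cF_1 .
\end{align*}
Hence $\Delta^2(\gamma u)-4\pi\phi\sigma\in\cF_1$, which means that
\[
 \bigl|\widehat{\gamma u}(k)-4\pi|k|^{-4}(F_\mu-F_\nu)(k)\bigr|\le Cw(k)|k|^{-5}.
\]
By Eq.~\eqref{eq:factor}, $|e^{it\Delta}u-(\Psi_\mu-\Psi_\nu)|\le Cw(x)|x|^{-5}$. The norm of the right-hand side on $\{|x|\ge R\}$ is at most $CR^{-1}[w]_R$. Together with Eq.~\eqref{eq:free}, this proves Eq.~\eqref{eq:far-diff}.

\emph{Step 3: a single configuration.} Apply Eq.~\eqref{eq:far-diff} with $\nu=0$, $R=r$ and $w\equiv K\Lambda^*$. This gives $\nn{\one_{|x|\ge r}(E_\mu-E_0)}\le Cr^{-11/4}$. It remains to bound $E_0$, the error for the free evolution. For $f\in C_c^\infty$ it is a Schwartz function.

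For $f=\fs$ we have $(1-\Delta)^2f=4\pi F_0\delta_0$. By the Leibniz rule, $\Delta^2(\gamma f)-\gamma(1-\Delta)^2f$ is a sum of terms $\partial^\alpha(\Theta_\alpha f)$ with $|\alpha|\le3$ and $\Theta_\alpha$ as in (1). Therefore
\[
 \bigl|\widehat{\gamma f}(k)-4\pi F_0|k|^{-4}\bigr|\le C|k|^{-5}.
\]
Eq.~\eqref{eq:factor} now gives $|E_0(x)|\le C|x|^{-5}$, so $\nn{\one_{|x|\ge r}E_0}\le Cr^{-7/2}$. This proves Eq.~\eqref{eq:far-single}.\qed

\end{document}
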